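# Optimal Parameters of Relaxed Modulus-Based Matrix Splitting Methods in Weighted Maximum Norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the linear complementarity problem with a P-matrix, we decide when the relaxed modulus-based matrix splitting method can be made a contraction in a weighted maximum norm. When it can, we find a relaxed matrix and a positive diagonal parameter matrix that jointly minimize the contraction factor. The matrix inverted at each step may be restricted to any transitive sparsity pattern. For the lower triangular pattern the minimizer comes from Gaussian elimination with doubled pivots, and for the full pattern from a strictly convex minimization. Varying the parameters from step to step does not improve the rate of the componentwise error bound. For irreducible $H_+$-matrices, the triangular and full optima lie strictly below all the usual comparison-matrix bounds of the same pattern. For M-matrices with Jacobi spectral radius $\mu$, the triangular optimum lies between $\mu/(2-\mu)$ and $\mu$, and both bounds are sharp.

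**Keywords:** linear complementarity problem; modulus-based matrix splitting; relaxed matrix; optimal parameter; P-matrix

**MSC:** 90C33; 65F10; 65F35

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ such that

$$w=Az+q\ge0,\qquad z\ge0,\qquad z^Tw=0. \tag{1}$$

It has exactly one solution for every $q$ if and only if $A$ is a P-matrix [1].

Bai [2] combined a splitting $A=M-N$ with the substitution $z=(|x|+x)/\gamma$, $w=\Omega(|x|-x)/\gamma$, where $\gamma>0$ and $\Omega$ is a positive diagonal matrix. Wu, Li and Agarwal [3] added a free *relaxed matrix* $R$ and obtained the relaxed modulus-based matrix splitting (RMMS) method

$$(\Omega+M-R)x^{(k+1)}=(N-R)x^{(k)}+(\Omega-A)|x^{(k)}|-\gamma q. \tag{2}$$

For a P-matrix $A$, they proved convergence when the spectral radius of

$$\Phi(\Omega,R)=|(\Omega+M-R)^{-1}(N-R)|+|(\Omega+M-R)^{-1}(\Omega-A)| \tag{3}$$

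is less than one [3, Corollary 2]. They also studied diagonal and lower triangular $R$, and left the choice of parameters open. The same test underlies the recent shifted method of [4], whose parameters are selected by grid search. The survey [5] still lists parameter selection among the open challenges.

Optimal parameters are known within narrower families. For a symmetric positive definite $A$, the unsplit method and $\Omega=\omega I$, the Euclidean bound is minimized by $\omega=\sqrt{\lambda_{\min}\lambda_{\max}}$ [6,7]. For $H_+$-matrices one works with a majorant of (3) built from comparison matrices [2,8]. In that setting Cvetković, Hadjidimos and Kostić [9] found that the best modulus-based AOR method with $\Omega\ge\operatorname{diag}(A)$ is the Gauss–Seidel method with $\Omega=\operatorname{diag}(A)$.

Since $R$ in (2) is a whole matrix, a wider question arises. *For which P-matrices can $\rho(\Phi(\Omega,R))$ be made smaller than one, and which pair $(\Omega,R)$ makes it smallest?* The objective is nonsmooth and has of the order of $n^2$ variables. We show that a single pair, which we call *balanced*, settles both parts: if any pair gives a value below one, then the balanced pair gives the minimum. This remains true when $\Omega+M-R$ is required to be diagonal, triangular, block diagonal or block triangular. For every irreducible $H_+$-matrix, the triangular optimum is strictly smaller than the optimum of [9].

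Throughout, "optimal" refers to $\rho(\Phi)$. This number is the infimum of the Lipschitz constants of one step over all weighted maximum norms. We do not minimize the asymptotic convergence factor, which can be smaller.

Several ingredients have precedents. For fixed $\Omega$ and unrestricted $R$, the optimality of $R=N$ is an analogue of the optimality of the midpoint inverse in interval analysis [10,11]. Building a matrix row by row from inverses of principal submatrices is familiar from sparse approximate inverses [12]. The convexity argument in Theorem 1 is the standard one for maximum-entropy scaling [13], and the zero-diagonal condition below resembles the reflection-free ports of wave digital filters [14]. Our contribution is the joint optimality in $\Omega$ and $R$, together with its consequences.

Section 2 collects notation and known lemmas. Section 3 constructs the balanced method, and Section 4 proves its optimality. Examples are worked out in Section 5. Sections 6 and 7 contain conclusions and a discussion.

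## 2. Preliminaries

We assume $n\ge2$. Inequalities, absolute values and maxima of matrices and vectors are entrywise. We put $x_\pm=(|x|\pm x)/2$ and $e=(1,\dots,1)^T$. The submatrix of $A$ with rows in $F$ and columns in $G$ is $A[F,G]$, and $A[F]=A[F,F]$. We write $A=D-L-U$, with $D$ diagonal and $L$, $U$ strictly lower and upper triangular. The matrix $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ is always positive diagonal. For $v>0$, the weighted maximum norm is $\|x\|_v=\max_i|x_i|/v_i$.

A P-matrix has positive principal minors, and a Z-matrix has nonpositive off-diagonal entries. An M-matrix is a nonsingular Z-matrix with nonnegative inverse. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. If $\langle A\rangle$ is an M-matrix, then $A$ is an H-matrix, and it is an $H_+$-matrix if its diagonal is also positive. For a matrix with positive diagonal we set

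$$\mu=\rho\big(D^{-1}(|L|+|U|)\big).$$

Such a matrix is an $H_+$-matrix exactly when $\mu<1$.

**Lemma 1** ([15]). *Let $0\le G\le H$ be square matrices.*

1. *$\rho(G)$ is an eigenvalue of $G$ with a nonnegative eigenvector, and $\rho(G)=\inf_{v>0}\max_i(Gv)_i/v_i\le\rho(H)$.*
2. *If $Gv\ge rv$ for some nonzero $v\ge0$, then $\rho(G)\ge r$.*
3. *If $G$ is irreducible, then its left and right Perron vectors are positive, and $\rho(G)=\rho(H)$ only if $G=H$.*

**Lemma 2** ([1,15]). *The class of P-matrices contains the $H_+$-matrices. It is closed under taking principal submatrices, taking Schur complements and adding nonnegative diagonal matrices. A Z-matrix is a P-matrix if and only if it is an M-matrix.*

**Lemma 3** ([16]). *If $Q$ is an H-matrix, then $Q$ is nonsingular and $|Q^{-1}|\le\langle Q\rangle^{-1}$.*

A *transitive pattern* is given by index sets $J_1,\dots,J_n$ such that $i\in J_i$, and $J_j\subseteq J_i$ whenever $j\in J_i$. We identify it with

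$$\mathcal S=\{G\in\mathbb R^{n\times n}: G_{ij}=0\text{ whenever }j\notin J_i\}.$$

This is an algebra containing all diagonal matrices, so it contains the inverses of its nonsingular members. The main examples are the *diagonal* pattern $J_i=\{i\}$, the *triangular* pattern $J_i=\{1,\dots,i\}$ and the *full* pattern $J_i=\{1,\dots,n\}$. Their block versions are also transitive.

## 3. Balanced Relaxed Modulus-Based Matrix Splitting Method

Fix a P-matrix $A$, a splitting $A=M-N$ and a transitive pattern $\mathcal S$. We call $(\Omega,R)$ *admissible* if

$$Q=\Omega+M-R$$

is nonsingular and belongs to $\mathcal S$. If $M\in\mathcal S$, the last requirement just says that $R\in\mathcal S$. Put

$$K=2Q^{-1},\qquad X=Q^{-1}(N-R),\qquad Y=Q^{-1}(\Omega-A).$$

For each $\Omega$, the matrix $K$ ranges over all nonsingular members of $\mathcal S$. Since $N-R=Q-\Omega-A$, we have $X+Y=I-KA$ and $X-Y=I-K\Omega$. Hence (2) reads $x^{(k+1)}=T(x^{(k)})$, where

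$$T(x)=(I-KA)x_+-(I-K\Omega)x_--\tfrac\gamma2Kq, \tag{4}$$

and

$$\Phi=|X|+|Y|=\max\{|I-KA|,\ |I-K\Omega|\}. \tag{5}$$

If $(z^*,w^*)$ solves (1), then $x^*=\frac\gamma2(z^*-\Omega^{-1}w^*)$ is a fixed point of $T$. The next lemma shows that $\Phi$ loses nothing in weighted maximum norms.

**Lemma 4.** *We have $|T(x)-T(y)|\le\Phi|x-y|$. The Lipschitz constant of $T$ in $\|\cdot\|_v$ equals $\max_i(\Phi v)_i/v_i$, and the infimum of these constants over $v>0$ is $\rho(\Phi)$.*

**Proof.** By (4), the component $T_i$ is a sum of continuous functions of the single variables $x_j$. The $j$th function is affine on each half-line, and the larger modulus of its two slopes is $\Phi_{ij}$. This gives the upper bounds.

Now fix $i$. For each $j$, choose $x_j,y_j$ on the steeper half-line with $|x_j-y_j|=v_j$, ordered so that their contribution to $T_i(x)-T_i(y)$ is nonnegative. Then $\|x-y\|_v=1$ and $T_i(x)-T_i(y)=(\Phi v)_i$. Lemma 1 gives the last assertion. □

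**Definition 1.** An admissible pair is *balanced* if $X_{ij}=0$ for all $i$ and all $j\in J_i$, and $Y_{ii}=0$ for all $i$. Equivalently,

$$\big(K(\Omega+A)\big)_{ij}=2\delta_{ij}\quad(j\in J_i),\qquad K_{ii}\,\omega_i=1,\qquad i=1,\dots,n. \tag{6}$$

**Theorem 1.** *For every P-matrix $A$ and every transitive pattern there is exactly one balanced pair $(\Omega_*,R_*)$. The matrices $\Omega_*$ and $K_*$ do not depend on the splitting, and they depend continuously on $A$.*

**Proof.** The first condition in (6) says that row $i$ of $K$ is row $i$ of $2(\Omega+A)[J_i]^{-1}$, padded with zeros. This inverse exists by Lemma 2. The second condition then becomes

$$2\omega_i\big((\Omega+A)[J_i]^{-1}\big)_{ii}=1,\qquad i=1,\dots,n. \tag{7}$$

Group the indices into blocks by equality of the sets $J_i$, and order the blocks by increasing $|J_i|$. Let $C$ be a block with common set $J$, and let $F=J\setminus C$. Every $j\in F$ has $J_j\subsetneq J$, so by induction $\Omega[F]$ is already determined. By Lemma 2,

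$$S=A[C]-A[C,F]\,(\Omega+A)[F]^{-1}A[F,C]$$

is a P-matrix; here $S=A[C]$ if $F$ is empty. For $i\in C$, Equation (7) reads $2\omega_i((\Omega[C]+S)^{-1})_{ii}=1$. With $\omega_i=\exp(s_i)$, these are the equations for a critical point of

$$f(s)=\log\frac{\det(\Omega[C]+S)}{\sqrt{\det\Omega[C]}}
=\log\sum_{E\subseteq C}\det S[C\setminus E]\,\exp\Big(\frac12\sum_{i\in E}s_i-\frac12\sum_{i\in C\setminus E}s_i\Big).$$

All coefficients in the sum are positive, the empty determinant being $1$. Therefore $f(s)\ge\frac12\|s\|_1+\text{const}$. Moreover, the Hessian of $f$ is the covariance matrix of a distribution that gives positive mass to every point of $\{-\frac12,\frac12\}^C$, so it is positive definite. Thus $f$ has exactly one critical point, namely its minimizer. By the implicit function theorem this point depends continuously on $S$.

This determines $\Omega_*$ and $K_*$ uniquely and continuously. In the chosen order, $K_*$ is block triangular with diagonal blocks $2(\Omega_*[C]+S)^{-1}$, so it is nonsingular. Finally, $R_*=\Omega_*+M-2K_*^{-1}$. □

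**Method 1** (balanced RMMS method). *Compute the balanced pair. Starting from any $x^{(0)}$, iterate (2) with $(\Omega,R)=(\Omega_*,R_*)$, and set $z^{(k)}=(|x^{(k)}|+x^{(k)})/\gamma$.*

We write

$$\Phi_*=\Phi(\Omega_*,R_*),\qquad r_{\mathcal S}(A)=\rho(\Phi_*),$$

and use $r_{\rm diag}$, $r_{\rm tri}$, $r_{\rm full}$ for the three main patterns. For the diagonal pattern, (6) gives $\Omega_*=D$ and $Q_*=2D$. This is the modulus-based Jacobi method, and $r_{\rm diag}(A)=\mu$. The full pattern has a single block, so the proof of Theorem 1 gives the following.

**Corollary 1.** *For a P-matrix $A$ and the full pattern, $R_*=N$, and $\Omega_*$ is the unique minimizer of*

$$\frac{\det(\Omega+A)}{\sqrt{\det\Omega}}. \tag{8}$$

*The logarithm of (8) is strictly convex in $(\log\omega_1,\dots,\log\omega_n)$.*

In the triangular case the balanced pair is obtained in finitely many arithmetic operations.

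**Corollary 2.** *For a P-matrix $A$, put $A^{(1)}=A$ and, for $k=1,\dots,n$,*

$$\omega_k=a^{(k)}_{kk},\qquad a^{(k+1)}_{ij}=a^{(k)}_{ij}-\frac{a^{(k)}_{ik}a^{(k)}_{kj}}{2\omega_k}\quad(i,j>k). \tag{9}$$

*Let $Q_*$ be lower triangular with $(Q_*)_{kk}=2\omega_k$ and $(Q_*)_{ik}=a^{(k)}_{ik}$ for $i>k$. Then $\Omega_*=\operatorname{diag}(\omega_k)$ and $R_*=\Omega_*+M-Q_*$ form the balanced pair for the triangular pattern.*

**Proof.** The matrix $A^{(k+1)}$ is obtained from $A^{(k)}$ by doubling its leading entry and taking the Schur complement of that entry. By Lemma 2, every $A^{(k)}$ is a P-matrix, so $\omega_k>0$. Gaussian elimination on $\Omega_*+A$ has the trailing matrices $A^{(k)}+\operatorname{diag}(\omega_k,\dots,\omega_n)$. Hence $\Omega_*+A=Q_*V$, where $V$ is unit upper triangular with $V_{kj}=a^{(k)}_{kj}/(2\omega_k)$ for $j>k$. Thus $K_*(\Omega_*+A)=2V$ and $(K_*)_{kk}=1/\omega_k$, which is (6). □

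Here $X=I-V$ is strictly upper triangular and $I-K_*\Omega_*$ is strictly lower triangular, so (5) becomes

$$\Phi_*=2|I-V|+|I-K_*\Omega_*|. \tag{10}$$

If $A$ is upper Hessenberg, for instance tridiagonal, then $Q_*=2\Omega_*-L$. For the Gauss–Seidel splitting $M=D-L$, the relaxed matrix is then diagonal: $R_*=D-\Omega_*$.

We shall also compare Method 1 with nonstationary methods, in the spirit of [7]. When $\Omega$ changes, $x$ is rescaled so that $z$ and $w$ stay the same.

**Method 2** (nonstationary RMMS method). *Choose $\Omega_0$, $x^{(0)}$ and admissible pairs $(\Omega_k,R_k)$, $k\ge1$. Obtain $x^{(k)}$ by applying one step of (2), with the pair $(\Omega_k,R_k)$, to the vector $x^{(k-1)}_+-\Omega_k^{-1}\Omega_{k-1}x^{(k-1)}_-$.*

Let $x_k^*=\frac\gamma2(z^*-\Omega_k^{-1}w^*)$. Step $k$ maps $x^*_{k-1}$ to $x^*_k$. As in Lemma 4, its sharp componentwise Lipschitz matrix is

$$\Phi_k=\max\{|I-K_kA|,\ |\Omega_k^{-1}-K_k|\,\Omega_{k-1}\}. \tag{11}$$

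Therefore $|x^{(k)}-x_k^*|\le\Phi_k\cdots\Phi_1|x^{(0)}-x_0^*|$. For constant parameters, (11) reduces to (5).

## 4. Convergence Analysis

The following inequality compares an arbitrary row of an admissible $K$ with the balanced pair.

**Lemma 5.** *Let $A$ be a P-matrix with $r=r_{\mathcal S}(A)\le1$, and let $\Phi_*p=rp$ with $p\ge0$. Fix $i$, and let $h\in\mathbb R^n$ vanish outside $J_i$. Put*

$$\nu_j=\max\{|(h^TA)_j|,\ |(h^T\Omega_*)_j|\},\qquad g^T=h^TK_*^{-1},\qquad \sigma=\sum_{j\ne i}|g_j|p_j.$$

*Then*

$$\sum_{j\ne i}\nu_jp_j\ \ge\ r\,\nu_ip_i+(1-r)\sigma. \tag{12}$$

**Proof.** Let $T^+=I-K_*A$, $T^-=I-K_*\Omega_*$ and $\Phi_*=(\phi_{lj})$. Then

$$\phi_{lj}=\max_\pm|T^\pm_{lj}|,\qquad \nu_j=\max_\pm\Big|g_j-\sum_lg_lT^\pm_{lj}\Big|.$$

By (6), $T^\pm_{ii}=0$, and $T^+_{ij}=-T^-_{ij}$ for $j\in J_i$. For $j\notin J_i$ we have $g_j=0$, because $K_*^{-1}\in\mathcal S$ and the pattern is transitive. In both cases

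$$\max_\pm|g_j-g_iT^\pm_{ij}|=|g_j|+|g_i|\phi_{ij}.$$

With $d_j=\sum_{l\ne i}|g_l|\phi_{lj}$, the triangle inequality gives

$$\nu_j\ge|g_j|+|g_i|\phi_{ij}-d_j\quad(j\ne i),\qquad \nu_i\le|g_i|+d_i.$$

Since $\Phi_*p=rp$ and $\phi_{ii}=0$, we have $\sum_{j\ne i}\phi_{ij}p_j=rp_i$ and $\sum_jd_jp_j=r\sigma$. Consequently,

$$\sum_{j\ne i}\nu_jp_j\ge\sigma+r|g_i|p_i-(r\sigma-d_ip_i)=(1-r)\sigma+(r|g_i|+d_i)p_i.$$

Finally, $r|g_i|+d_i\ge r\nu_i$ because $r\le1$. □

We can now state the main result.

**Theorem 2.** *Let $A$ be a P-matrix, let $\mathcal S$ be a transitive pattern, and put $r=\min\{1,r_{\mathcal S}(A)\}$.*

1. *The infimum of $\rho(\Phi(\Omega,R))$ over all admissible pairs equals $r$.*
2. *If $A$ is irreducible and $r<1$, then the balanced pair is the only minimizer.*
3. *For every choice of parameters in Method 2,*
$$\liminf_{k\to\infty}\|\Phi_k\cdots\Phi_1\|_\infty^{1/k}\ge r.$$

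**Proof.** We first choose $t\ge0$ with $r_{\mathcal S}(A+tI)=r$. If $r_{\mathcal S}(A)\le1$, take $t=0$. Otherwise, observe from (5) and (6) that $r_{\mathcal S}$ is unchanged by positive scalar multiples and that $r_{\mathcal S}(I)=0$. By Theorem 1, $r_{\mathcal S}(A+tI)$ is continuous in $t\ge0$, and

$$r_{\mathcal S}(A+tI)=r_{\mathcal S}(I+A/t)\to0\qquad(t\to\infty).$$

So it takes the value $1$ for some $t>0$.

Let $\tilde\Omega=\operatorname{diag}(\tilde\omega_j)$ and $\tilde\Phi$ belong to the balanced pair of $A+tI$, and let $\tilde\Phi p=rp$ with $p\ge0$, $p\ne0$. Define seminorms on $\mathbb R^2$, and a vector $v(\Omega)$, by

$$\pi_j(a,b)=p_j\max\{|a+tb|,\ \tilde\omega_j|b|\},\qquad v(\Omega)_j=\pi_j(1,1/\omega_j).$$

Since $t\ge0$, we have $v(\Omega)\ge p$ and

$$\pi_j(a,b)\le\max\{|a|,\ \omega_j|b|\}\;v(\Omega)_j. \tag{13}$$

Consider step $k$ of Method 2 and an index $i$. Let $h^T$ be row $i$ of $K_k$, and put

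$$\xi_j=\big((h^TA)_j,\ h_j\big),\qquad \eta=\big(1,\ (\Omega_k^{-1})_{ii}\big).$$

Lemma 5, applied to $A+tI$, states that

$$\sum_{j\ne i}\pi_j(\xi_j)\ge r\pi_i(\xi_i)+(1-r)\sigma.$$

Apply (13) with $\Omega=\Omega_{k-1}$ and $(a,b)=\delta_{ij}\eta-\xi_j$. By (11), the maximum in (13) is then $(\Phi_k)_{ij}$. Summing over $j$ gives

$$\begin{aligned}
\big(\Phi_kv(\Omega_{k-1})\big)_i&\ge\pi_i(\eta-\xi_i)+\sum_{j\ne i}\pi_j(\xi_j)\\
&\ge\pi_i(\eta-\xi_i)+r\pi_i(\xi_i)+(1-r)\sigma\\
&\ge r\,v(\Omega_k)_i+(1-r)\big(\pi_i(\eta-\xi_i)+\sigma\big).
\end{aligned} \tag{14}$$

The last step uses $v(\Omega_k)_i=\pi_i(\eta)\le\pi_i(\eta-\xi_i)+\pi_i(\xi_i)$. In particular, $\Phi_kv(\Omega_{k-1})\ge rv(\Omega_k)$. Hence $\Phi_k\cdots\Phi_1v(\Omega_0)\ge r^kp$, which proves part 3.

For constant parameters, (14) gives $\Phi v(\Omega)\ge rv(\Omega)$, so $\rho(\Phi)\ge r$ by Lemma 1. The balanced pair attains the value $r_{\mathcal S}(A)$, and the choice $K=\varepsilon I$ with $\Omega$ fixed gives $\rho(\Phi)\to1$ as $\varepsilon\to0$. This proves part 1.

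Now let $A$ be irreducible and $r<1$, so that $t=0$. Every $\Phi(\Omega,R)$ is irreducible. Indeed, by (5) a block triangular form of $\Phi$ would be shared by $KA$ and $K\Omega$, and hence by $A=\Omega(K\Omega)^{-1}(KA)$. Thus $p>0$, and each $\pi_j$ is a norm.

Suppose that $\rho(\Phi)=r$. Multiplying $\Phi v(\Omega)-rv(\Omega)\ge0$ by a positive left Perron vector of $\Phi$ shows that this vector is zero. By (14), $\sigma=0$ and $\xi_i=\eta$ for every $i$. The first equality says that row $i$ of $K$ is $g_i$ times row $i$ of $K_*$. By (6), the second then reads $g_i(1,1/\tilde\omega_i)=(1,1/\omega_i)$. Hence $g_i=1$, $K=K_*$ and $\Omega=\Omega_*$. This proves part 2. □

Together with Lemma 4, Theorem 2 identifies exactly the matrices to which the test of [3, Corollary 2] can be applied.

**Corollary 3.** *For a P-matrix $A$ and a transitive pattern $\mathcal S$, the following are equivalent:*

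1. *some admissible pair satisfies $\rho(\Phi(\Omega,R))<1$;*
2. *some admissible pair makes (2) a contraction in a weighted maximum norm;*
3. *$r_{\mathcal S}(A)<1$.*

*In this case Method 1 converges to the solution of LCP$(q,A)$ for every $q$ and every initial vector.*

When $Q$ is an H-matrix, the usual analysis for $H_+$-matrices, as in [2] and [3, Theorem 3], uses the majorant

$$\mathcal L(\Omega,R)=\langle Q\rangle^{-1}\big(|N-R|+|\Omega-A|\big).$$

For irreducible matrices and the triangular or full pattern, no choice of parameters brings this bound down to the optimum.

**Theorem 3.** *Let $A$ be an $H_+$-matrix. Then $r_{\mathcal S}(A)\le\mu<1$ for every transitive pattern. If $A$ is irreducible and $J_n=\{1,\dots,n\}$, as in the triangular and full patterns, then*

$$r_{\mathcal S}(A)<\rho(\mathcal L(\Omega,R))$$

*for every admissible pair for which $Q$ is an H-matrix.*

**Proof.** The choice $\Omega=D$, $Q=2D$ is admissible for every pattern and gives $\rho(\Phi)=\mu<1$. So the first claim follows from Theorem 2.

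By Lemma 3, $|X|\le\langle Q\rangle^{-1}|N-R|$ and $|Y|\le\langle Q\rangle^{-1}|\Omega-A|$. Hence $r_{\mathcal S}(A)\le\rho(\Phi)\le\rho(\mathcal L)$. Suppose that equality holds throughout. Then the pair is balanced by Theorem 2. Since $\Phi$ is irreducible, Lemma 1 gives $\mathcal L=\Phi$, so the bounds on $|X|$ and $|Y|$ are equalities.

Let $b^T\ge0$ be the last row of $\langle Q\rangle^{-1}$. The last row of $X$ vanishes, so $b^T|N-R|=0$. Thus $G=\langle Q\rangle-|N-R|$ satisfies $b^TG=(0,\dots,0,1)$. Also $G_{ij}\le-|a_{ij}|$ for $i\ne j$.

If $b$ had a zero entry, irreducibility would give $i,j$ with $b_i>0$, $b_j=0$ and $G_{ij}<0$. Then $(b^TG)_j<0$, which is impossible. So $b>0$. The last column of $A$ has a nonzero off-diagonal entry, and therefore $|Y_{nn}|=(b^T|\Omega-A|)_n>0$. This contradicts Definition 1. □

Define the *worst-case asymptotic factor* of (2) as the supremum of $\limsup_k\|x^{(k)}-x^*\|_\infty^{1/k}$ over all $q$ and $x^{(0)}$. By Lemma 4 it is at most $\rho(\Phi)$. It equals $\rho(\Phi)$ whenever $\Phi=I-KA$. To see this, choose $q$ with $z^*>0$ and take $x^{(0)}=x^*+p$, where $p\ge0$ is a Perron vector of $\Phi$. Then (4) gives $x^{(k)}=x^*+\rho(\Phi)^kp$.

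**Theorem 4.** *Let $A$ be an M-matrix.*

1. *For every transitive pattern, $\Omega_*\le D$ and $\Phi_*=I-K_*A$. Hence $r_{\mathcal S}(A)$ is the worst-case asymptotic factor of Method 1.*
2. *For the triangular pattern,*
$$\frac{\mu}{2-\mu}\le r_{\rm tri}(A)\le\mu. \tag{15}$$
*For each $\mu\in(0,1)$, both bounds are the best possible ones that do not depend on $n$.*

**Proof.** The principal submatrices of $\Omega_*+A$ are M-matrices, so $K_*\ge0$ by the proof of Theorem 1. Then $1=(K_*A)_{ii}\le(K_*)_{ii}a_{ii}$, which gives $\Omega_*\le D$. Also $T^-=I-K_*\Omega_*\le0$, because its diagonal vanishes. With $T^+=I-K_*A$, the entry $(T^++T^-)_{ij}$ is zero for $j\in J_i$. For $j\notin J_i$ it equals $-\sum_{l\in J_i}(K_*)_{il}a_{lj}\ge0$. Hence $T^+\ge|T^-|$, and part 1 follows from (5).

The upper bound in (15) is in Theorem 3. For the lower bound we may assume that $A$ is irreducible, since otherwise we can use $A-\varepsilon(ee^T-I)$ and let $\varepsilon\downarrow0$. Let $u>0$ be a left Perron vector of $(L+U)D^{-1}$, so that $u^TA=(1-\mu)u^TD$.

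All the matrices $A^{(k)}$ in (9) are Z-matrices. For $j\ge k$, put $c_j^{(k)}=\sum_{i\ge k}u_ia^{(k)}_{ij}$. For $j>k$, the recursion (9) gives

$$c_j^{(k+1)}=c_j^{(k)}+\frac{|a^{(k)}_{kj}|}{2\omega_k}\big(u_k\omega_k+c_k^{(k)}\big),\qquad
u_ja^{(k+1)}_{jj}=u_ja^{(k)}_{jj}-\frac{|a^{(k)}_{kj}|}{2\omega_k}\,u_j|a^{(k)}_{jk}|.$$

By the first formula and induction, all $c_j^{(k)}$ are positive. In particular $c_k^{(k)}>0$, so $u_j|a^{(k)}_{jk}|\le u_k\omega_k$. Adding the two formulas shows that $c_j^{(k)}+u_ja^{(k)}_{jj}$ is nondecreasing for $k=1,\dots,j$. Its first value is $(2-\mu)u_ja_{jj}$ and its last is $(u^TQ_*)_j$. Thus

$$y^T:=u^TQ_*\ge(2-\mu)u^TD>0.$$

By part 1,

$$y^T\Phi_*=y^T-2u^TA=y^T-2(1-\mu)u^TD\ge\frac{\mu}{2-\mu}\,y^T,$$

and Lemma 1 gives the lower bound.

For sharpness, let $Z$ be the cyclic permutation matrix with $Z_{k+1,k}=Z_{1n}=1$. First take $A=I-\mu Z$, $\Omega=I$ and $Q=2I-L$. The matrix $G=L+2U$ has spectral radius $2^{1/n}\mu$, and

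$$\Phi=(2I-L)^{-1}G\le(2I-G)^{-1}G.$$

So $r_{\rm tri}(A)\le2^{1/n}\mu/(2-2^{1/n}\mu)$, which tends to $\mu/(2-\mu)$.

Next take $A=I-\mu Z^T$. The recursion (9) changes only the last row, so (10) gives $(\Phi_*)_{k,k+1}=\mu$ for $k<n$. Entry $(n,1)$ of (6) gives $(\Phi_*)_{n1}=(K_*)_{n1}=\mu/(2\omega_n)\ge\mu/2$. Hence $r_{\rm tri}(A)\ge2^{-1/n}\mu$, which tends to $\mu$. □

Since $\mu/(2-\mu)\ge\mu^2$, a lower triangular $Q$ can at most double the rate $-\log\rho(\Phi)$ of the modulus-based Jacobi method on an M-matrix, whatever $\Omega$ is used. On the other hand, the gain over the optimum of [9] holds for the iterates themselves.

**Corollary 4.** *For every irreducible M-matrix, Method 1 with the triangular pattern has a strictly smaller worst-case asymptotic factor than the modulus-based Gauss–Seidel method with $\Omega=D$.*

**Proof.** For the latter method, $\mathcal L=\Phi=I-KA=(2D-L)^{-1}(L+2U)$. Its worst-case asymptotic factor is therefore $\rho(\mathcal L)$. Apply Theorems 3 and 4. □

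Finally, we determine how far the test $\rho(\Phi)<1$ reaches among positive definite matrices. A symmetric conference matrix is a symmetric matrix $H$ with zero diagonal, off-diagonal entries $\pm1$ and $H^2=(n-1)I$. One exists whenever $n-1$ is a prime power congruent to $1$ modulo $4$ [17].

**Theorem 5.** *Let $A$ be symmetric positive definite with spectral condition number $\kappa$. Then*

$$r_{\rm full}(A)\le\sqrt{n-1}\;\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*If a symmetric conference matrix of order $n$ exists, then for every $\kappa\ge1$ some such $A$ attains equality.*

**Proof.** Put $c=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $\hat A=\Omega^{-1/2}A\Omega^{-1/2}$, the matrix $B(\Omega)=(I+\hat A)^{-1}(I-\hat A)$ is symmetric with eigenvalues in $(-1,1)$. It is diagonally similar to $(\Omega+A)^{-1}(\Omega-A)$, and

$$\det\big(I-B(\Omega)^2\big)=\frac{4^n\det A\,\det\Omega}{\det(\Omega+A)^2}.$$

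By Corollary 1, this determinant is largest at $\Omega_*$. For $\Omega=\sqrt{\lambda_{\min}\lambda_{\max}}\,I$ we have $\|B(\Omega)\|_2=c$. With $B_*=B(\Omega_*)$, the arithmetic–geometric mean inequality therefore gives

$$(1-c^2)^n\le\det(I-B_*^2)\le\big(1-\|B_*\|_F^2/n\big)^n.$$

So the Frobenius norm satisfies $\|B_*\|_F^2\le nc^2$. The symmetric matrix $|B_*|$ has trace zero and largest eigenvalue $r=r_{\rm full}(A)$. Its other eigenvalues sum to $-r$, so $\|B_*\|_F^2\ge r^2+r^2/(n-1)$. Hence $r^2\le(n-1)c^2$.

For equality, take $B=cH/\sqrt{n-1}$ and $A=(I+B)^{-1}(I-B)$. The eigenvalues of $B$ are $\pm c$, so $A$ is positive definite with condition number $\kappa$. Since $B(I)=B$ has zero diagonal, the pair $(I,N)$ is balanced. Thus $r_{\rm full}(A)=\rho(|B|)=\sqrt{n-1}\,c$. □

Taking $c=1/\sqrt{n-1}$ gives positive definite matrices with $\kappa=1+O(n^{-1/2})$ for which no pair $(\Omega,R)$ satisfies $\rho(\Phi)<1$.

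## 5. Numerical Examples

All values in this section come from closed formulas. No timing experiments are reported.

**Example 1.** Let

$$A=\begin{pmatrix}1&-a\\-b&1\end{pmatrix},\qquad ab<1.$$

The triangular pattern gives $\Omega_*=\operatorname{diag}(1,\,1-ab/2)$, and the full pattern gives $\Omega_*=\sqrt{1-ab}\,I$. Hence

$$r_{\rm diag}=\sqrt{|ab|},\qquad r_{\rm tri}=\sqrt{\frac{|ab|}{2-ab}},\qquad r_{\rm full}=\frac{\sqrt{|ab|}}{1+\sqrt{1-ab}}.$$

The last two values are below one even for $ab\le-1$, when $A$ is not an $H_+$-matrix. Table 1 treats the case $a=b=\mu\in(0,1)$. In this symmetric case of order two, the last row agrees with the Euclidean optimum of [6,7].

**Table 1.** Values of $\rho(\Phi)$ for Example 1 with $a=b=\mu$.

| Method | $\rho(\Phi)$ | $\mu=0.96$ |
|---|---|---|
| Jacobi, $\Omega=D$ | $\mu$ | 0.960 |
| Gauss–Seidel, $\Omega=D$ | $(\mu^2+\mu\sqrt{\mu^2+8})/4$ | 0.947 |
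| Balanced, triangular | $\mu/\sqrt{2-\mu^2}$ | 0.924 |
| Unsplit, $\Omega=D$ | $\mu/(2-\mu)$ | 0.923 |
| Balanced, full | $\mu/(1+\sqrt{1-\mu^2})$ | 0.750 |

**Example 2.** Let $A=I+ee^T$ with $n=3$. Here $\mu=1$, so $A$ is not an $H_+$-matrix. Corollary 2 gives $\Omega_*=\operatorname{diag}(2,\frac74,\frac{89}{56})$ and

$$Q_*=\begin{pmatrix}4&0&0\\1&\frac72&0\\1&\frac34&\frac{89}{28}\end{pmatrix},\qquad
\Phi_*=\begin{pmatrix}0&\frac12&\frac12\\ \frac27&0&\frac37\\ \frac{22}{89}&\frac{21}{89}&0\end{pmatrix}.$$

Thus $r_{\rm tri}\approx0.701$ is the positive root of $623\lambda^3-229\lambda-54$. For the full pattern, $\Omega_*=\frac12(\sqrt{17}-1)I$ and $r_{\rm full}=\frac12(5-\sqrt{17})\approx0.438$.

**Example 3** ([3, Example 2]). Let $A$ be block upper triangular of order $m^2$. Its diagonal blocks are $W=\operatorname{tridiag}(-1,4,-1)\in\mathbb R^{m\times m}$, the blocks on the first two block superdiagonals are $-I$, and all other blocks vanish.

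This M-matrix is upper Hessenberg. So for the Gauss–Seidel splitting, the diagonal matrix $R_*=D-\Omega_*$ is optimal, jointly with $\Omega_*$, among all lower triangular relaxed matrices. Within each block,

$$\omega_1=4,\qquad\omega_{j+1}=4-\frac1{2\omega_j},\qquad\omega_j\ge\bar\omega:=2+\frac{\sqrt{14}}2.$$

This pair lies outside the region $\Omega\ge D$, $\operatorname{diag}(R)\le0$ of [3, Theorem 4].

Write $W=4I-L_W-U_W$, and let $\Omega_W$ be the corresponding block of $\Omega_*$. By (10), the diagonal blocks of $\Phi_*$ equal $\Omega_W^{-1}U_W+(2\Omega_W-L_W)^{-1}L_W$. The test vector $v_j=(5/6)^j$ gives, for every $m$,

$$r_{\rm tri}(A)\le\frac5{6\bar\omega}+\frac3{5\bar\omega-3}<0.3988.$$

For the Gauss–Seidel method with $\Omega=D$, the factor is the positive root of $8\lambda^2=(1+\lambda)\cos^2\frac{\pi}{m+1}$. It tends to $(1+\sqrt{33})/16\approx0.4215$ as $m\to\infty$.

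## 6. Conclusions

Every P-matrix has exactly one balanced pair for each transitive pattern. This pair decides whether the RMMS method with that pattern can be a contraction in a weighted maximum norm. When it can, the pair gives the least contraction factor, and nonstationary parameters do not improve the rate of the componentwise bound. The pair is given by the elimination (9) in the triangular case and by minimizing (8) in the full case. For irreducible $H_+$-matrices, these two optima are strictly below the comparison-matrix bounds of the same pattern.

## 7. Discussion

The balanced pair need not minimize the worst-case asymptotic factor. In Example 2, the pair $(2I,N)$ has $\rho(\Phi)=5/9>r_{\rm full}$, yet it contracts the Euclidean norm by $1/3<r_{\rm full}$. Minimizing the asymptotic factor is therefore a different problem.

We have also not counted the cost of computing the pair. The recursion (9) has the cost and fill-in of an LU factorization. Prescribing a general sparse pattern for $Q$ would avoid the fill-in, but such patterns are not transitive, and Lemma 5 does not apply to them. It would be useful to know how close an incomplete version of (9) comes to $r_{\rm tri}(A)$.
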